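\documentclass[11pt,a4paper]{amsart}
\usepackage[top=4cm,bottom=4cm,left=3.5cm,right=3.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[On the Sphere-Packing Bound for the Overweight]{On the Sphere-Packing Bound for Single-Error-Correcting Overweight Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The overweight of Gassner, Greferath, Rosenthal and Weger extends the Lee weight on $\Z_4$ to every finite ring $R$. Their sphere-packing bound limits a code of length $n$ and minimum distance $3$ to $|R|^n/(n|R^\times|+1)$ words.

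We show that the summand $1$ can be replaced by the size of the Jacobson radical $J$. When $R/J$ is commutative, we determine the rings over which the new bound is attained and, up to finitely many exceptions for each ring, the lengths. They include all such rings of prime power order, and also $\Z_{18}$, but not $\Z_{12}$. Among all finite rings, those that admit a perfect code of minimum distance $3$ are precisely the products of fields of equal characteristic.

For additive codes over a ring of prime characteristic, the best possible summand is the number of nilpotent elements. For every fixed ring, the bound for distance $3$ is asymptotically exact as $n$ grows.
\end{abstract}

\maketitle

\section{Introduction}

The interest in weights other than the Hamming weight owes much to the description of the Kerdock and Preparata codes by means of the Lee weight on $\Z_4$ \cite{hamm}. One way to extend this weight is to give weight $1$ to the units and weight $2$ to the remaining non-zero elements. Krotov \cite{krotov} did so on $\Z_{2^k}$ and obtained optimal codes of distance $4$. Shi, Wu and Krotov \cite{swk} did so on $\Z_{p^k}$ and described the additive $1$-perfect codes over the mixed alphabet $\Z_p\Z_{p^2}\cdots\Z_{p^k}$. All of these perfect codes need some coordinates over the field $\Z_p$.

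Gassner, Greferath, Rosenthal and Weger \cite{ggrw} defined this weight on an arbitrary finite ring $R$ and named it the \emph{overweight}. Among other bounds, they proved a sphere-packing bound, which for a code $C\subseteq R^n$ of minimum distance $3$ reads
$$|C|\;\le\;\frac{|R|^n}{n|R^\times|+1}.$$
Over a field, the Hamming codes attain it. Over $\Z_4$ it is never attained: the Gray map and Johnson's bound \cite{johnson} for binary codes of even length replace the summand $1$ by $2$. This raises the question of the correct summand for a general ring.

We prove that the summand can always be replaced by $|J|$, where $J$ is the Jacobson radical of $R$. Our main result, Theorem \ref{main}, says when the resulting bound is attained, provided that $R/J$ is commutative. This covers all commutative rings and all local rings. For $\Z_N$, equality occurs at some length if and only if $N$ is a prime power, or $N=2^ap^b$ with $p$ an odd prime and $b\ge2$. We deduce, with no assumption on the finite ring or on the structure of the code, that a perfect code of distance $3$ exists over $R$ if and only if $R$ is a product of fields of equal characteristic. Unless $R$ is a field, no such code is linear.

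For additive codes over any finite ring of prime characteristic, we show that the best summand is the number of nilpotent elements. For unrestricted codes over rings of prime power order with $R/J$ non-commutative, we obtain two bounds on the best summand, and we close the gap between them only for $2\times2$ matrices over a field. The last section shows that the term $n|R^\times|$ cannot be improved for any ring.

All our results concern one error. For two errors, a construction of Yekhanin \cite{yekhanin} in the Hamming metric already shows that the sphere-packing bound over a fixed ring is correct up to a factor $n^{o(1)}$, as the overweight dominates the Hamming weight.

Several of our tools are borrowed. The upper bound is an instance of Delsarte's method \cite{delsarte}. One of the obstructions to equality uses the Frobenius map in the manner of Tijdeman's dilation lemma for tilings \cite{tijdeman}. The passage from partitions of a group to perfect codes goes back to Herzog and Sch\"onheim \cite{hs}. Our partitions are found with Wilson's cyclotomic method \cite{wilson} and Weil's bound, a combination familiar from design theory \cite{bp}, and the lifting step is analogous to the use of strong difference families \cite{buratti}. The last section adapts the concatenation of Kabatiansky and Panchenko \cite{kp}.

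\section{Preliminaries}

All rings are finite and have an identity $1\neq0$. A code of length $n$ over $R$ is a non-empty subset of $R^n$. It is \emph{additive} if it is a subgroup, and \emph{linear} if it is a left submodule.

\begin{definition}[\cite{ggrw}]
The \emph{overweight} $W(x)$ of $x\in R$ is $0$ if $x=0$, it is $1$ if $x\in R^\times$, and it is $2$ otherwise. It is extended additively to $R^n$, where it induces the metric $D(x,y)=W(x-y)$. We call a code \emph{single-error-correcting} if any two distinct codewords have distance at least $3$.
\end{definition}

Thus a code is single-error-correcting if and only if no two codewords differ in exactly one coordinate, and no two differ in exactly two coordinates with both differences being units. We write $u=|R^\times|$.

\begin{theorem}[Sphere-packing bound, {\cite[Corollary 13]{ggrw}}]\label{old}
A single-error-correcting code $C\subseteq R^n$ satisfies $|C|\le|R|^n/(nu+1)$.
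\end{theorem}

\begin{definition}
The \emph{excess} of a single-error-correcting code $C\subseteq R^n$ is
$$\varepsilon(C)=\frac{|R|^n}{|C|}-nu.$$
The code is \emph{perfect} if it attains the bound of Theorem \ref{old}, that is, if $\varepsilon(C)=1$.
\end{definition}

\begin{remark}
As in \cite{ggrw}, the hypothesis is on the minimum distance. This can be stronger than asking for disjoint balls of radius $1$. For instance, the balls around the preimage in $\Z_6^n$ of a ternary Hamming code tile the space, but this preimage contains the word $(3,0,\dots,0)$ of weight $2$.
\end{remark}

Let $J=J(R)$ be the Jacobson radical, and write
$$R/J\cong\prod_{j}M_{k_j}(\F_{q_j}).$$
An element of $R$ is a unit if and only if its image in $R/J$ is, and the same holds for nilpotent elements. We call $R$ \emph{basic} if $R/J$ is commutative, that is, if all $k_j$ equal $1$. Put
$$g=|J|\prod_jq_j^{k_j(k_j-1)/2},\qquad \nu=|J|\prod_jq_j^{k_j(k_j-1)},\qquad \bar u=\frac ug=\prod_j\prod_{i=1}^{k_j}(q_j^i-1).$$
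By \cite{fh}, $\nu$ is the number of nilpotent elements of $R$. We have $|J|\le g\le\nu$, and all three agree if $R$ is basic.

When several rings are present, we indicate the ring by a subscript. The numbers $u$, $g$, $\nu$, $\bar u$ are multiplicative under direct products, and every finite ring is a direct product of rings whose orders are powers of distinct primes. If $|R|$ is a power of the prime $p$, then so is $g$, while $\bar u$ is prime to $p$.

We will need the following two classical results.

\begin{theorem}[Weil bound, {\cite[Theorem 5.41]{ln}}]\label{weil}
Let $d\ge1$, let $a_1,\dots,a_d\in\F_Q$ be distinct, and let $\chi_1,\dots,\chi_d$ be non-trivial multiplicative characters of $\F_Q$, with $\chi_i(0)=0$. Then
$$\Big|\sum_{z\in\F_Q}\chi_1(z+a_1)\cdots\chi_d(z+a_d)\Big|\le(d-1)\sqrt Q.$$
\end{theorem}

\begin{theorem}[Duality and distance of Reed--Muller codes, \cite{dgm}]\label{rm}
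Let $p$ be a prime and $0\le t\le k$. A polynomial of degree less than $k(p-1)$ sums to zero over $\F_p^k$. If every polynomial of degree less than $t(p-1)$ sums to zero over a non-empty set $Z\subseteq\F_p^k$, then $|Z|\ge p^t$.
\end{theorem}

\section{Bounds for Single-Error-Correcting Codes}

\subsection{An Improved Sphere-Packing Bound}

We equip the complex functions on $R^n$ with the standard inner product, write $\one$ for the constant function $1$, and consider the self-adjoint operator $A=A_R$ given by
$$(Af)(x)=\sum_{W(y)=1}f(x+y).$$
The additive characters $\chi=(\chi_1,\dots,\chi_n)$ of $R^n$ form an orthogonal basis of eigenvectors. The eigenvalue of $\chi$ is $\sum_i\lambda(\chi_i)$, where
$$\lambda(\chi_i)=\sum_{x\in R^\times}\chi_i(x).$$
In particular $A\one=nu\one$.

\begin{lemma}\label{div}
Every eigenvalue of $A$ is an integer multiple of $g$.
\end{lemma}

\begin{proof}
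Let $\chi$ be an additive character of $R$. Let $N$ be the set of elements of $R$ whose components in $R/J$ are all strictly upper triangular. Then $N$ is an additive group of order $g$, and $1+N$ is a subgroup of $R^\times$. A left coset $x(1+N)=x+xN$ is at the same time a coset of the additive group $xN$ of order $g$. The sum of $\chi$ over it is therefore $0$ or $g\chi(x)$, and so $\lambda(\chi)/g$ is an algebraic integer.

The Galois conjugates of $\lambda(\chi)$ are the sums $\sum_{x\in R^\times}\chi(tx)$ with $t$ an integer prime to $|R|$. Multiplication by $t$ permutes $R^\times$, so $\lambda(\chi)$ is rational. Hence $\lambda(\chi)\in g\Z$.
\end{proof}

Let $f$ be the indicator function of a single-error-correcting code $C$. Then $Af$ vanishes on $C$, takes only the values $0$ and $1$, and has sum $nu|C|$. Consequently
\begin{equation}\label{moments}
\langle f,f\rangle=|C|,\qquad\langle f,Af\rangle=0,\qquad\langle f,A^2f\rangle=nu|C|.
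\end{equation}

\begin{theorem}[Improved sphere-packing bound]\label{bound}
Let $R$ be a finite ring and $C\subseteq R^n$ a (not necessarily linear) single-error-correcting code. Then
$$|C|\;\le\;\frac{|R|^n}{nu+g}\;\le\;\frac{|R|^n}{nu+|J|}.$$
If $\varepsilon(C)=g$, then the indicator function $f$ of $C$ satisfies
\begin{equation}\label{equality}
A(A+g)f=nu\one.
\end{equation}
\end{theorem}

\begin{proof}
We have $s(s+g)\ge0$ for all $s\in g\Z$. By Lemma \ref{div}, the operator $A(A+g)$ is thus positive semidefinite. Write $f=\frac{|C|}{|R|^n}\one+f'$ with $f'$ orthogonal to $\one$. By \eqref{moments},
$$nu|C|=\langle f,A(A+g)f\rangle=nu(nu+g)\frac{|C|^2}{|R|^n}+\langle f',A(A+g)f'\rangle.$$
The last term is non-negative, which proves the bound. If $\varepsilon(C)=g$, this term is zero. Then $A(A+g)f'=0$, and \eqref{equality} follows.
\end{proof}

For $2\times2$ matrices, where $g=q$ and $\nu=q^2$, the same method gives more.

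\begin{proposition}\label{twobytwo}
Every single-error-correcting code $C$ over $R=M_2(\F_q)$ has $\varepsilon(C)\ge q^2$.
\end{proposition}

\begin{proof}
Fix a non-trivial additive character $\chi$ of $\F_q$. The characters of $R$ are $X\mapsto\chi(\operatorname{tr}YX)$ with $Y\in R$, and $\lambda$ depends only on the rank of $Y$. For rank $0$ it is $u=q(q-1)(q^2-1)$. For rank $1$ it is $\sum_{X\in R^\times}\chi(X_{11})=-q(q-1)$, as each non-zero first column has $q(q-1)$ invertible completions. There are $(q+1)(q^2-1)$ matrices of rank $1$ and $u$ of rank $2$, and the sum of $\lambda$ over all characters is $0$. So the value for rank $2$ is $q$.

It follows that all eigenvalues of $A$ are congruent to $nq$ modulo $q^2$. Let $a\in\{0,q,\dots,q^2-q\}$ be this residue and $b=q^2-a\ge2$. Then $(A-a)(A+b)$ is positive semidefinite, and \eqref{moments} gives
$$(nu-ab)|C|\ge(nu-a)(nu+b)\frac{|C|^2}{|R|^n}>0.$$
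The claim follows from
$$(nu-a)(nu+b)-(nu-ab)(nu+q^2)=nua(b-2)+ab(q^2-1)\ge0.\qedhere$$
\end{proof}

\subsection{A Necessary Condition for Equality}

Equation \eqref{equality} relates integer-valued functions. This restricts both the length and the ring.

\begin{proposition}\label{necessary}
Let $R$ be a finite ring and $C\subseteq R^n$ a single-error-correcting code of excess $g$. Then $1+n\bar u$ is a power of a prime $p$, and one of the following holds:
\begin{itemize}
\item[i)] $|R|$ is a power of $p$.
\item[ii)] $p$ is odd and $R\cong S\times T$, where $S/J(S)\cong\F_2^a$ for some $a\ge1$, $|T|$ is a power of $p$, and $g_T>1$.
\end{itemize}
\end{proposition}

\begin{proof}
Put $Q=1+n\bar u$, so that $gQ|C|=|R|^n$, and let $p$ be any prime divisor of $Q$. Then $p$ divides $|R|$. It suffices to show that i) or ii) holds for this $p$. Indeed, for a given ring at most one prime satisfies i) or ii), so $Q$ then has no other prime divisor.

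Suppose that i) fails, and write $R=S\times T$ with $|T|$ a power of $p$ and $|S|>1$ prime to $p$. Let $f$ be the indicator function of $C$ and $h=\one-Af$. By \eqref{equality} we have $(A+g)h=g\one$. Define $h_T(t)=\sum_{s\in S^n}h(s,t)$ for $t\in T^n$. Since $R^\times=S^\times\times T^\times$, summation over $S^n$ gives
$$(u_SA_T+g)h_T=g|S|^n\one.$$
The constant function $|S|^n/Q$ solves the same equation. It is different from the integer-valued function $h_T$, because $p$ divides $Q$ but not $|S|$. The difference of the two solutions is an eigenvector of $A_T$ with eigenvalue $-g/u_S=-g_T/\bar u_S$. Lemma \ref{div}, applied to $T$, now forces $\bar u_S=1$. This means that $S/J(S)\cong\F_2^a$. In particular $|S|$ is a power of $2$ and $p$ is odd.

It remains to show that $p$ divides $g$. Choose a power $P$ of $p$ with $P\equiv1\pmod{|S|}$ and $P\equiv0\pmod{|T|}$, and fix $c\in C$. We compute $(A^Pf)(c)$ modulo $p$ in two ways. As $A$ is a sum of commuting translation operators,
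$$(A^Pf)(c)\equiv\sum_{W(y)=1}f(c+Py)\pmod p.$$
Each word $Py$ has exactly one non-zero entry, which is of the form $(s,0)$ with $s\in S^\times$. Hence $c+Py\notin C$, and the sum is zero.

On the other hand, $nu\equiv-g\pmod p$. Thus $A\one\equiv-g\one$, and \eqref{equality} gives $A^2f\equiv-g(\one+Af)$. By induction,
$$A^jf\equiv(-g)^{j-1}\big((j-1)\one+Af\big)\pmod p\qquad\text{for all } j\ge1.$$
Since $(Af)(c)=0$, we obtain $(A^Pf)(c)\equiv-(-g)^{P-1}$. Therefore $p$ divides $g=g_Sg_T$, and so $g_T>1$.
\end{proof}

\subsection{Bounds for Additive and Linear Codes}

Let $C\subseteq R^n$ be an additive single-error-correcting code and $G=R^n/C$. Let $\varphi_i:R\to G$ be the inclusion of the $i$th coordinate followed by the quotient map. The maps $\varphi_i$ are injective and the sets $\varphi_i(R^\times)$ are pairwise disjoint. Hence
$$Z=G\setminus\bigcup_{i=1}^n\varphi_i(R^\times)$$
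contains $0$ and has exactly $\varepsilon(C)$ elements.

\begin{proposition}\label{additive}
Let $R$ be a finite ring of prime characteristic. Every additive single-error-correcting code $C\subseteq R^n$ satisfies
$$|C|\;\le\;\frac{|R|^n}{nu+\nu}.$$
\end{proposition}

\begin{proof}
Let $p$ be the characteristic, $\nu=p^t$ and $q_j=p^{e_j}$. As an $\F_p$-space, $R$ has dimension $t+\sum_jk_je_j$. If $x_j$ denotes the component of $x\in R$ in $M_{k_j}(\F_{q_j})$, then the indicator function of $R^\times$ is
$$\prod_j\operatorname{Norm}_{\F_{q_j}/\F_p}(\det x_j)^{p-1}.$$
This is a polynomial over $\F_p$ of degree at most $(p-1)\sum_jk_je_j$.

Let $F$ be a polynomial on $G$ of degree less than $t(p-1)$. The product of $F\circ\varphi_i$ with the indicator function has degree less than $(p-1)\dim R$. By Theorem \ref{rm}, $F$ sums to zero over each $\varphi_i(R^\times)$. It also sums to zero over $G$, since $\dim G\ge\dim R\ge t$. So $F$ sums to zero over $Z$, and Theorem \ref{rm} gives $|Z|\ge\nu$.
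\end{proof}

\begin{proposition}\label{linear}
Let $C\subseteq R^n$ be single-error-correcting. Suppose that $C$ is linear and $R$ is not a field, or that $C$ is additive and the characteristic of $R$ is not prime. Then $\varepsilon(C)>\sqrt{nu}$.
\end{proposition}

\begin{proof}
In either case there are non-zero $a,b\in R$ with $ba=0$, $aC\subseteq C$ and $bC\subseteq C$. Left multiplication by $a$ and by $b$ then induces endomorphisms of $G$. For $x\in R^\times$ we have $a\varphi_i(x)=\varphi_i(ax)\ne0$, so $\ker a\subseteq Z$. In the same way $aG\subseteq\ker b\subseteq Z$. Hence $nu<|G|=|\ker a|\,|aG|\le|Z|^2$.
\end{proof}

\section{Codes Attaining the Bounds}

We call a map from $R$ to a set of size $|J|$ a \emph{labelling} if it is bijective on every coset of $J$.

\subsection{A Construction over Local Rings}

Over a local ring, a Hamming code and one check on the labels suffice. For $\Z_{2^k}$, codes with the same parameters can also be derived from the distance $4$ codes in \cite{krotov}.

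\begin{proposition}\label{local}
Let $R$ be a local ring with residue field $\F_q$. A single-error-correcting code of length $n$ and size $|R|^n/(nu+|J|)$ exists if and only if $n=(q^r-1)/(q-1)$ for some $r\ge1$.
\end{proposition}

\begin{proof}
Here $\bar u=q-1$. If such a code exists, then by Proposition \ref{necessary} the number $1+n(q-1)$ is a power of the characteristic of $\F_q$. Being congruent to $1$ modulo $q-1$, it is a power of $q$.

Conversely, let $\zeta:R\to\Z_{|J|}$ be a labelling. Take all $x\in R^n$ whose reduction modulo $J$ lies in the $[n,n-r,3]$ Hamming code and which satisfy $\sum_i\zeta(x_i)=0$. Two such words with different reductions differ in at least three coordinates. Two distinct words with the same reduction differ in at least two coordinates, and by non-units. The number of words is $q^{n-r}|J|^{n-1}=|R|^n/(nu+|J|)$.
\end{proof}

\subsection{A Partition Theorem}

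For a general ring, the units of $R/J$ are not the non-zero vectors of a subspace, and the Hamming code is no longer available. We replace it by a partition of a vector space into linear images of a prescribed set.

\begin{lemma}\label{embed}
Let $V$ be a finite $\F_p$-space, $Q$ a power of $p$, and $\Gamma$ a subgroup of index $w$ in $\F_Q^\times$. Let $\beta:V\setminus\{0\}\to\F_Q^\times/\Gamma$ satisfy $\beta(cx)=c\beta(x)$ for all $c\in\F_p^\times$. If $\sqrt Q>|V|w^{|V|}$, then there is a linear map $\theta:V\to\F_Q$ with $\theta(x)\in\beta(x)$ for all $x\ne0$. In particular, $\theta$ is injective.
\end{lemma}

\begin{proof}
We extend $\theta$ one dimension at a time, starting from the zero subspace. Suppose that it is defined on $V'$, and let $v\notin V'$. It suffices to find $z\in\F_Q$ such that
$$z+\theta(y)\in\beta(v+y)\qquad\text{for all }y\in V'.$$
We can then put $\theta(v)=z$, since every new vector is a scalar multiple of some $v+y$.

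These are $s=|V'|$ conditions of the form $z+a_i\in b_i\Gamma$, with distinct $a_i$. By orthogonality, the number of solutions is
$$\frac1{w^s}\sum_{\chi_1,\dots,\chi_s}\ \prod_{i=1}^s\overline{\chi_i(b_i)}\sum_{z\ne-a_1,\dots,-a_s}\ \prod_{i=1}^s\chi_i(z+a_i),$$
where each $\chi_i$ runs through the characters of $\F_Q^\times/\Gamma$. If all $\chi_i$ are trivial, the sum over $z$ is $Q-s$. If $d\ge1$ of them are non-trivial, then by Theorem \ref{weil} its absolute value is at most $(d-1)\sqrt Q+s-d\le(s-1)\sqrt Q$. The number of solutions is thus at least
$$\frac{Q-s}{w^s}-(s-1)\sqrt Q>\sqrt Q-s>0.\qedhere$$
\end{proof}

\begin{definition}
Let $V$ and $H$ be finite $\F_p$-spaces and $E\subseteq V$. A finite list $(\psi_j)_j$ of linear maps $V\to H$ is a \emph{$w$-fold cover} of $H$ by $E$ if every $h\in H$ equals $\psi_j(x)$ for exactly $w\ge1$ pairs $(j,x)$ with $x\in E$.
\end{definition}

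\begin{proposition}\label{partition}
Let $E\subseteq V\setminus\{0\}$ be invariant under $\F_p^\times$, and suppose that $H$ has a $w$-fold cover by $E$. Then for every sufficiently large power $Q$ of $p$ with $w\mid Q-1$ there are
$$n=\frac{|H|(Q-1)}{|E|}$$
linear maps $\varphi_i:V\to H\times\F_Q$, each with injective second component, such that the sets $\varphi_i(E)$ partition $H\times\F_Q^\times$.
\end{proposition}

\begin{proof}
Let $Q=p^r$, and let $t$ be the largest divisor of $(Q-1)/w$ all of whose prime factors divide $p-1$. For a prime $\ell\mid p-1$, lifting the exponent gives $v_\ell(p^r-1)\le v_\ell(p^2-1)+v_\ell(r)$. Hence $t\le(p^2-1)r$.

Repeating the given list $t$ times, we obtain a $wt$-fold cover $(\psi_j)_j$. Let $\Gamma$ be the subgroup of index $wt$ in $\F_Q^\times$ and $\Omega=\F_Q^\times/\Gamma$. By the choice of $t$, the order of $\Gamma$ is prime to $p-1$, so $\F_p^\times$ acts freely on $\Omega$.

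The group $\F_p^\times$ also acts freely on the set $\Lambda$ of pairs $(j,x)$ with $x\in E$, by scaling $x$. The sets $\Lambda_h=\{(j,x)\in\Lambda\mid\psi_j(x)=h\}$ have size $wt=|\Omega|$ and satisfy $c\Lambda_h=\Lambda_{ch}$. We choose an equivariant map $\beta:\Lambda\to\Omega$ that is bijective on every $\Lambda_h$. For $h=0$ this is possible because $\Lambda_0$ and $\Omega$ are free $\F_p^\times$-sets of equal size. For $h\ne0$ we take any bijection for one $h$ in each $\F_p^\times$-orbit and extend by equivariance.

For each $j$, extend $\beta(j,\cdot)$ equivariantly from $E$ to $V\setminus\{0\}$. As $wt=O(\log Q)$, Lemma \ref{embed} applies for large $Q$. It yields injective linear maps $\theta_j:V\to\F_Q$ with $\theta_j(x)\in\beta(j,x)$ for all $x\in E$. We let the $\varphi_i$ be the maps
$$x\mapsto\big(\psi_j(x),\,\gamma\theta_j(x)\big),$$
one for each $j$ and each $\gamma\in\Gamma$. Given $(h,z)\in H\times\F_Q^\times$, exactly one $(j,x)\in\Lambda_h$ has $\beta(j,x)=z\Gamma$, and then exactly one $\gamma$ has $\gamma\theta_j(x)=z$. So we have a partition, and counting its elements gives $n$.
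\end{proof}

Now let $T$ be a ring whose order is a power of $p$. Then $T/J(T)$ is an $\F_p$-algebra. Choose an $\F_p$-space $L$ with $|L|=|J(T)|$, and put
\begin{equation}\label{model}
V=T/J(T)\times L,\qquad E=(T/J(T))^\times\times L.
\end{equation}
Reduction modulo $J(T)$ together with a labelling $T\to L$ gives a bijection $T\to V$. Two elements of $T$ differ by a unit if and only if their images differ by an element of $E$. We may therefore construct codes in $V^n$, using the addition of $V$ and letting $E$ play the role of the units. If $T$ has characteristic $p$, we choose the labelling linear, so that the two additions agree.

\begin{corollary}\label{kernel}
With $V$ and $E$ as in \eqref{model}, let $\varphi_1,\dots,\varphi_n$ be as in Proposition \ref{partition}. Then the kernel of $x\mapsto\sum_i\varphi_i(x_i)$ is a single-error-correcting code over $T$ of excess $|H|$. It is additive if $T$ has characteristic $p$.
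\end{corollary}

\begin{proof}
The kernel contains no word with exactly one non-zero entry, as the $\varphi_i$ are injective. For $i\ne j$ and $x,y\in E$ we have $\varphi_i(x)+\varphi_j(y)\ne0$, as $-y\in E$ and $\varphi_i(E)\cap\varphi_j(E)=\emptyset$. Since $H\times\F_Q^\times$ spans $H\times\F_Q$, the kernel has index $|H|Q=nu_T+|H|$.
\end{proof}

\subsection{A Classification for Basic Rings}

For basic rings and large lengths, the conditions of Proposition \ref{necessary} turn out to be sufficient.

\begin{theorem}[Equality in the improved bound]\label{main}
Let $R$ be a finite ring with $R/J$ commutative. A single-error-correcting code $C\subseteq R^n$ with
$$|C|=\frac{|R|^n}{nu+|J|}$$
exists for some $n$ if and only if one of the following holds:
\begin{itemize}
\item[i)] $|R|$ is a power of a prime $p$.
\item[ii)] $R\cong S\times T$, where $S/J(S)\cong\F_2^a$ for some $a\ge1$, $|T|$ is a power of an odd prime $p$, and $J(T)\ne0$.
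\end{itemize}
In these cases the length of such a code has the form $n=(p^r-1)/\bar u$. There are infinitely many integers of this form, and all sufficiently large ones occur.
\end{theorem}

\begin{proof}
The necessity of all conditions is Proposition \ref{necessary}. For the converse, put $T=R$ in case i). In both cases $\bar u=\bar u_T$ is prime to $p$, so infinitely many powers $Q$ of $p$ satisfy $\bar u\mid Q-1$.

Take $V$ and $E$ from \eqref{model}, and $H=L$. The projection $V\to L$ is by itself a $\bar u$-fold cover of $H$ by $E$. For every large $Q$ as above, Proposition \ref{partition} provides $n=(Q-1)/\bar u$ maps, which we write as $\varphi_i=(\psi_i,\theta_i)$. In case i), Corollary \ref{kernel} completes the proof.

Consider case ii). For $s\in S$, let $\pi(s)\in\F_2$ be the first coordinate of its residue in $\F_2^a$, and let $\delta(s)$ be the class of this residue in $\Delta=\F_2^a/\langle(1,\dots,1)\rangle$. Let $\zeta:S\to\Z_{|J(S)|}$ be a labelling. The triple $(\pi(s),\delta(s),\zeta(s))$ determines $s$. Adding a unit to $s$ changes $\pi(s)$ and preserves $\delta(s)$.

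We may assume $Q\ge|\Delta||V|$. Then there are maps $d_i:\Delta\to\F_Q$ that send distinct elements to distinct cosets of $\theta_i(V)$. As $J(T)\ne0$, we can also fix a non-zero $h_0\in H$. For a word $x$ with entries $(s_i,v_i)\in S\times V$, let $\pi(x)$ be the sum $\sum_i\pi(s_i)$, computed in $\F_2$ and then read as the integer $0$ or $1$. Define
$$\Phi(x)=\Big(\sum_i\zeta(s_i),\ \ \pi(x)h_0+\sum_i\psi_i(v_i),\ \ \sum_i\big(\theta_i(v_i)+d_i(\delta(s_i))\big)\Big).$$
This map takes values in $\Z_{|J(S)|}\times H\times\F_Q$, a set of size $|J|Q=nu+|J|$. We claim that its non-empty fibres are single-error-correcting.

Suppose that $x$ and $x'$ differ exactly in the coordinates $i\ne j$, and by units. Then $\pi(x)=\pi(x')$, and all values of $\delta$ agree. The last two components of $\Phi(x)-\Phi(x')$ therefore form the vector $\varphi_i(v_i-v_i')+\varphi_j(v_j-v_j')$. Both arguments lie in $E$, so this vector is non-zero.

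Suppose next that $x$ and $x'$ agree outside the coordinate $i$, and that $\Phi(x)=\Phi(x')$. The third component, taken modulo $\theta_i(V)$, gives $\delta(s_i)=\delta(s_i')$. It then gives $v_i=v_i'$, as $\theta_i$ is injective. Now the second component gives $\pi(s_i)=\pi(s_i')$, and the first gives $\zeta(s_i)=\zeta(s_i')$. Hence $x=x'$.

This proves the claim. A largest fibre has at least $|R|^n/(nu+|J|)$ words, and by Theorem \ref{bound} it has exactly this many.
\end{proof}

\begin{corollary}
Over $\Z_N$, the bound of Theorem \ref{bound} is attained at some length if and only if $N$ is a prime power, or $N=2^ap^b$ with $p$ an odd prime and $b\ge2$.
\end{corollary}

\begin{corollary}[Perfect codes]\label{perfect}
Let $R$ be any finite ring. A perfect single-error-correcting code over $R$ exists if and only if $R$ is a direct product of fields of the same characteristic $p$. In that case, for all sufficiently large $n$, there is one of length $n$ if and only if $1+nu$ is a power of $p$. It can then be chosen additive, but it cannot be linear unless $R$ is a field.
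\end{corollary}

\begin{proof}
If a perfect code exists, Theorem \ref{bound} gives $g=1$, so $R$ is a product of fields. As $J=0$, only case i) of Theorem \ref{main} can occur. The existence statements follow from that theorem and Corollary \ref{kernel}, and the last claim from Proposition \ref{linear}.
\end{proof}

\begin{remark}
Small lengths may be missing: over $\F_2\times\F_2$ the length $n=1$ gives $1+nu=2$, but there is no perfect code. They may also occur, as in the following example over $\F_4\times\F_4$. The projective plane over $\F_4$ can be represented on $\Z_{21}$, with the translates of $\{3,6,7,12,14\}$ as lines. The seven collinear triples $\{3,7,14\}+3i$ partition its points. Let $a_i,b_i\in\F_4^3$ represent the two remaining points of the $i$th line. Then the sets $\{xa_i+yb_i\mid x,y\in\F_4^\times\}$ partition $\F_4^3\setminus\{0\}$, and $\sum_i(x_ia_i+y_ib_i)=0$ defines a perfect code of length $7$ with $2^{22}$ words.
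\end{remark}

\subsection{A Construction over Arbitrary Rings of Prime Power Order}

If $R$ is not basic, the projection onto $L$ is a cover whose multiplicity is divisible by $p$, and Proposition \ref{partition} then gives nothing. We obtain a multiplicity prime to $p$ by factoring out the diagonal matrices.

\begin{theorem}\label{nilpotent}
Let $R$ be a finite ring of prime power order. For infinitely many $n$ there is a single-error-correcting code in $R^n$ of size
$$\frac{|R|^n}{nu+\nu}.$$
If $R$ has prime characteristic, these codes can be chosen additive, and the least excess of an additive single-error-correcting code over $R$ is exactly $\nu$.
\end{theorem}

\begin{proof}
Let $|R|$ be a power of $p$, and use \eqref{model} with $T=R$. In view of Proposition \ref{partition}, Corollary \ref{kernel} and Proposition \ref{additive}, it suffices to find a $w$-fold cover by $E$ of a space $H$ of size $\nu$, with $w$ prime to $p$. For basic rings this was done in the proof of Theorem \ref{main}. We may thus assume that $R$ is not basic, so that $p$ divides $u$.

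Let $K\subseteq R/J\times\{0\}\subseteq V$ be the subspace in which all matrix components are diagonal. Then $H=V/K$ has $\nu$ elements, and
$$t=|E\cap K|=\prod_j(q_j-1)^{k_j}$$
is prime to $p$. From $|\mathrm{GL}_k(\F_q)|=\prod_{i<k}(q^k-q^i)\ge q^{k(k-1)}(q-1)^k$ we get $u\ge\nu t$. Moreover, $g$ divides both $u$ and $\nu$.

Identify $H$ with the additive group of a field, and let $\psi:V\to H$ be the quotient map. On $E$, the $\nu-1$ maps $c\psi$ with $c\in H\setminus\{0\}$ together take each non-zero value $u-t$ times, and the value zero $(\nu-1)t$ times. Take $\bar u$ copies of this list, and add $(u-\nu t)/g$ copies of the zero map. Each non-zero value is now taken $\bar u(u-t)$ times, and zero is taken
$$\bar u(\nu-1)t+\frac{u-\nu t}{g}\,u=\bar u(u-t)$$
times. This is a $w$-fold cover with $w=\bar u(u-t)$, which is prime to $p$.
\end{proof}

\begin{remark}
For a ring of prime power order, the infimum of the excess over all single-error-correcting codes lies between $g$ and $\nu$. It equals $\nu$ if the ring is basic, and by Proposition \ref{twobytwo} also for $M_2(\F_q)$. We do not know whether $\varepsilon(C)\ge\nu$ holds for all codes over all finite rings.
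\end{remark}

\section{An Asymptotic Lower Bound for All Finite Rings}

Over rings such as $\Z_{12}$ or $\Z_{15}$, the bound of Theorem \ref{bound} is never attained. We show that it is nevertheless correct to first order, over every ring and at all large lengths. For fields this is the theorem of Kabatiansky and Panchenko \cite{kp}. We follow their method, with the inner code below.

\begin{lemma}\label{inner}
Let $k\ge1$ and $N=\big(|R|^k-(|R|-u)^k\big)/u$. There is an additive map $\sigma:R^N\to R^k$ that vanishes on no word of weight $1$ or $2$.
\end{lemma}

\begin{proof}
The group $R^\times$ acts freely, by left multiplication, on the vectors in $R^k$ that have at least one unit entry. Let $y_1,\dots,y_N$ represent the orbits, and put $\sigma(x)=\sum_ix_iy_i$. If $x_i\ne0$, then $x_iy_i\ne0$. If $i\ne j$ and $x_i,x_j$ are units, then $x_iy_i$ and $-x_jy_j$ lie in different orbits.
\end{proof}

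\begin{theorem}
Let $R$ be a fixed finite ring. As $n\to\infty$, the largest single-error-correcting code in $R^n$ has size
$$(1+o(1))\,\frac{|R|^n}{nu}.$$
\end{theorem}

\begin{proof}
Only the lower bound needs proof. Let $k=\lfloor(\log n)^{1/3}\rfloor$ and $M=|R|^k$, and take $N$ and $\sigma$ from Lemma \ref{inner}. Then $Nu\sim M$. Put
$$r=\left\lfloor\frac{\log(n/N)}{\log M}\right\rfloor,\qquad\xi=(n/N)^{1/r}.$$
Here $r$ has order $k^2$ and $\log M$ has order $k$. From $M\le\xi<M^{1+1/r}$ we get $\xi\sim M$. By the prime number theorem with its classical error term, for large $n$ there is a prime $P$ with $\xi\le P\le\xi+\xi/(\log\xi)^3$. It satisfies
$$P\ge M,\qquad NP^r\ge n,\qquad P^{r+1}\sim M\frac nN\sim nu.$$

Split the coordinates into at most $P^r$ blocks of size at most $N$, and pad short blocks with zeros. To each block apply $\sigma$, followed by a fixed injection of sets $R^k\to\F_P$. By Lemma \ref{inner}, two words at overweight distance $1$ or $2$ are mapped to vectors over $\F_P$ at Hamming distance $1$ or $2$. Now multiply by a matrix over $\F_P$ with $r+1$ rows and pairwise linearly independent columns, one for each block. Such a matrix exists since $(P^{r+1}-1)/(P-1)\ge P^r$.

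The non-empty fibres of the resulting map $R^n\to\F_P^{r+1}$ are single-error-correcting, and the largest has at least $|R|^n/P^{r+1}$ words.
\end{proof}

\end{document}
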